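# Acceleration of Momentum by a Two-Sided Lyapunov Linesearch: Goldstein Succeeds Where Armijo Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensaid, Poëtte and Turpault select the time step of Momentum by backtracking until the mechanical energy has dropped enough, in the manner of Armijo. We ask what happens if, in the manner of Goldstein, the steps that dissipate too much energy are refused as well. For gradient descent the two rules come with the same guarantees. For Momentum they are polynomially apart. With the two-sided rule, which uses no smoothness constant, Momentum converges from every initial state on coercive $C^2$ Łojasiewicz functions. With a suitable friction, its rate has the optimal order $\kappa^{-1/2}$ at Polyak–Łojasiewicz minimizers of condition number $\kappa$, and it finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-7/4})$ iterations if the Hessian is Lipschitz. With backtracking on a geometric grid, no friction guarantees a rate of better order than $\kappa^{-4/7}$, even on quadratics in two variables.

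**AMS classification:** 90C26, 90C60, 65K05, 65L20

## 1. Introduction

**Momentum and its energy**

To minimize $\mathcal R:\mathbb R^N\to\mathbb R$, the Momentum (heavy-ball) method [1] with friction $\bar\beta>0$ and time steps $0<\eta_n\le 1/\bar\beta$ computes
$$
v_{n+1}=\beta_nv_n+\eta_n\nabla\mathcal R(\theta_n),\qquad \theta_{n+1}=\theta_n-\eta_nv_{n+1},\qquad \beta_n=1-\bar\beta\eta_n. \tag{1}
$$
It discretizes $\theta''+\bar\beta\theta'+\nabla\mathcal R(\theta)=0$, along which the energy $V(\theta,v)=\mathcal R(\theta)+\frac12\|v\|^2$ decreases at speed $\bar\beta\|v\|^2$. Write $V_n=V(\theta_n,v_n)$. The Adaptive Momentum algorithm of Bensaid, Poëtte and Turpault [2] requires
$$
V_n-V_{n+1}\ \ge\ \lambda\bar\beta\eta_n\|v_{n+1}\|^2. \tag{2}
$$
Its first trial step is $\min(f_2\eta_{n-1},1/\bar\beta)$, or $1/\bar\beta$ when $n=0$. The trial is divided by $f_1>1$ until (2) holds.

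This gives convergence of the iterates on coercive Łojasiewicz functions without knowledge of the smoothness constant $L$. However, the linear rate proved in [2] behaves like $\exp(-\mu n/L^3)$, where $\mu$ is the Polyak–Łojasiewicz (PL) constant. The authors point out that it shows no acceleration.

**Acceleration review**

Let $\kappa=L/\mu$. The closest results fall into three groups.

- *Local rates.* With constant parameters tuned to $L$ and $\mu$, and a start near a minimizer, Momentum contracts by a factor $1-\Theta(\kappa^{-1/2})$. This is due to Polyak [1] under strong convexity and to Kassing and Weissmann [3] for $C^4$ PL functions. Feng and Yuan [4] treat Nesterov's method for $C^2$ PL functions.
- *Global convergence.* Constant parameters that accelerate on quadratics produce cycles on other smooth strongly convex functions [5]. The best worst-case factor is $1-(8+o(1))/\kappa$ [6]. Remedies include curve searches on $\mathcal R$ [7], a start-up phase followed by a reset [8], and constant parameters tuned to a priori bounds that involve the Lipschitz constant of the Hessian [9].
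- *Non-convex complexity.* For a Lipschitz Hessian, the order $\varepsilon^{-7/4}$ is reached by restarted heavy-ball methods [10, 11] and by other methods designed for the purpose [12, 13, 14]. It is optimal for deterministic first-order methods (see the account in [12]). Okamura, Marumo and Takeda [15] obtain it for the heavy-ball ODE. They leave the discretization open and suggest that a different recursion is likely to be needed.

**One-sided and two-sided rules**

Inequality (2) is the analogue of Armijo's condition [16]. Goldstein's rule [17] adds an inequality in the opposite direction in order to exclude short steps. For gradient descent, backtracking does the same job. Momentum is different: at some states, every step that satisfies (2) is of order at most $\bar\beta/L$, whereas acceleration calls for steps of order $1/\sqrt L$. Only the average step can be long.

This leads to our question: **does the Goldstein half of the Lyapunov inequality change the complexity of Momentum?**

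**Our Results**

1. Section 2 defines the two-sided rule. The update (1) and the inequality (2) are unchanged, and no restart test is added.
2. Theorem 3.4 gives **global convergence together with a local rate of optimal order** on $C^2$ functions. Convexity, isolated minimizers and the knowledge of $L$ are not needed. Corollary 3.5 is a non-asymptotic version for quadratics.
3. Theorem 3.6 gives the **global bound $\mathcal O(\varepsilon^{-7/4})$** on the number of iterations. The result of [15] therefore carries over to the heavy-ball recursion itself.
4. Theorem 4.1 shows that **backtracking cannot reach the optimal rate, whatever the friction**, when its trial steps lie on a fixed geometric grid.
5. Theorem 5.1 shows that each linesearch costs a logarithmic number of evaluations of $\mathcal R$.

## 2. Generalizing Goldstein by Lyapunov Theory

**Dissipation along the search curve**

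For a state $(\theta,v)$ with $g=\nabla\mathcal R(\theta)$ and for $0\le\eta\le1/\bar\beta$, put
$$
v_\eta=(1-\bar\beta\eta)v+\eta g,\qquad \theta_\eta=\theta-\eta v_\eta,\qquad \delta(\eta)=V(\theta,v)-V(\theta_\eta,v_\eta).
$$
If $v\neq0$, the ratio $\delta(\eta)/(\bar\beta\eta\|v_\eta\|^2)$ tends to $1$ as $\eta\to0$. Inequality (2) asks this ratio to be at least $\lambda$. We also ask it to be at most $\lambda'$.

**Goldstein Momentum**

Fix $0<\lambda<\lambda'<\frac12$. We call *Goldstein Momentum* any sequence (1) whose steps satisfy (2) and
$$
V_n-V_{n+1}\ \le\ \lambda'\bar\beta\eta_n\|v_{n+1}\|^2\qquad\text{unless }\eta_n=1/\bar\beta. \tag{3}
$$
The step $\eta_n=1/\bar\beta$ is called *full*. It is the largest step allowed in [2], and it has $\beta_n=0$. An admissible step always exists and is found by bisection (Appendix A and Theorem 5.1). The convergence results hold for every admissible choice.

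Choosing a time step from an energy balance is a known device in geometric integration [18, 19], where the aim is conservation or stability.

## 3. Analysis of Goldstein Momentum

Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda$ and $\lambda'$. They may change from line to line.

**Assumption 3.1.** $\mathcal R$ is $C^2$ and bounded below.

**Assumption 3.2.** $\mathcal R$ is coercive and Łojasiewicz: near each critical point $\theta^*$, one has $|\mathcal R-\mathcal R(\theta^*)|^{1-\alpha}\le M\|\nabla\mathcal R\|$ for some $M>0$ and $0<\alpha\le\frac12$.

**Assumption 3.3.** On the convex hull of $\{\mathcal R\le\mathcal R(\theta_0)\}$, $\nabla\mathcal R$ is $L$-Lipschitz and $\nabla^2\mathcal R$ is $\rho$-Lipschitz.

**Theorem 3.4.** *Assume 3.1 and 3.2. For every $\bar\beta>0$ and every $(\theta_0,v_0)$, Goldstein Momentum converges to a point $(\theta^*,0)$ with $\nabla\mathcal R(\theta^*)=0$. Suppose moreover that, for some $0<\mu\le L$, we have $\|\nabla^2\mathcal R(\theta^*)\|\le L$ and*
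$$
0\le2\mu\big(\mathcal R(\theta)-\mathcal R(\theta^*)\big)\le\|\nabla\mathcal R(\theta)\|^2\quad\text{near }\theta^*. \tag{4}
$$
*Then*
$$
\|\theta_n-\theta^*\|=\mathcal O\left(\exp\left(-c\,\frac{\min(\bar\beta,\mu/\bar\beta)}{\max(\sqrt L,\bar\beta)}\,n\right)\right). \tag{5}
$$
*For $\bar\beta=\sqrt\mu$, this is $\mathcal O(e^{-cn/\sqrt\kappa})$.*

*Proof.* See Appendix B. ∎

**Corollary 3.5.** *Let $\mathcal R$ be a quadratic with spectrum in $[\mu,L]$ and minimum $0$. Take $\bar\beta=\sqrt\mu$, $v_0=0$ and $0<\varepsilon<1$. Then $V_n\le\varepsilon V_0$ as soon as $n\ge C\sqrt\kappa\log(2\kappa/\varepsilon)$.*

*Proof.* See Appendix B. ∎

No first-order method improves on the factor $\sqrt\kappa$ in large dimension [20].

The next result is global and does not use (4). As in [15], it concerns the averages
$$
\bar\theta_0=\theta_0,\qquad \bar\theta_{k+1}=\beta_k\bar\theta_k+(1-\beta_k)\theta_k .
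$$

**Theorem 3.6.** *Assume 3.1 and 3.3. Let $v_0=0$, $\bar\beta^2\le L$ and $\Delta=\mathcal R(\theta_0)-\inf\mathcal R$. If $\|\nabla\mathcal R(\bar\theta_k)\|>\varepsilon>0$ for $1\le k\le n$, then*
$$
n\le C\,\frac{\sqrt L}{\bar\beta}\left[\frac{\bar\beta^2\Delta}{\varepsilon^2}+\frac{\rho^2\Delta}{\bar\beta^6}+\log\frac{2L}{\bar\beta^2}\right]. \tag{6}
$$
*For $\bar\beta=(\rho\varepsilon)^{1/4}$, the right-hand side is $CL^{1/2}\rho^{1/4}\Delta\,\varepsilon^{-7/4}+\mathcal O\big(\varepsilon^{-1/4}\log(1/\varepsilon)\big)$.*

*Proof.* See Appendix B. ∎

The proofs rest on three lemmas. We write
$$
g_n=\nabla\mathcal R(\theta_n),\qquad a_n=\bar\beta\eta_n=1-\beta_n,\qquad \delta_n=V_n-V_{n+1},\qquad S_n=\|v_n\|^2+\|v_{n+1}\|^2 .
$$
The first lemma describes a single step.

**Lemma 3.7.** *Let $0<\eta\le1/\bar\beta$ and $a=\bar\beta\eta$. If $\nabla\mathcal R$ is $L$-Lipschitz on $[\theta,\theta_\eta]$, then*
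$$
a\|v_\eta\|^2\ \le\ \eta^2\|g\|^2+a\|v\|^2\ \le\ 2\delta(\eta)+L\eta^2\|v_\eta\|^2. \tag{7}
$$
*If in addition $\delta(\eta)\le\lambda'a\|v_\eta\|^2$, then, with $\ell=L/(1-2\lambda')$,*
$$
a\|v_\eta\|^2\ \le\ \eta^2\|g\|^2+a\|v\|^2\ \le\ \ell\eta^2\|v_\eta\|^2. \tag{8}
$$

*Proof.* Since $v_\eta=(1-a)v+a\,g/\bar\beta$, the left inequality follows from the convexity of $\|\cdot\|^2$. The descent lemma and the equality $(1-a)v=v_\eta-\eta g$ give
$$
2\delta(\eta)+L\eta^2\|v_\eta\|^2\ge2\eta\,g\cdot v_\eta+\|v\|^2-\|v_\eta\|^2=\eta^2\|g\|^2+a(2-a)\|v\|^2 .
$$
This proves (7). Under the additional hypothesis, $2\delta(\eta)$ is at most $2\lambda'$ times the middle term of (7), which gives (8). ∎

A full step has $v_{n+1}=g_n/\bar\beta$. Hence every step of Goldstein Momentum satisfies
$$
\|g_n\|\le\Lambda\|v_{n+1}\|,\qquad \Lambda:=\max(\bar\beta,\sqrt\ell). \tag{9}
$$
It also satisfies $\eta_n\ge\bar\beta/\Lambda^2$ if $v_{n+1}\ne0$. If $v_{n+1}=0$, then $g_n=0$ and the sequence stays at a critical point from then on.

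**Remark 1.** The order $\bar\beta/L$ cannot be improved for individual steps. Take $\mathcal R(\theta)=L\theta^2/2$, $\theta=1$, $v=2\sqrt L$ and $\bar\beta\le\sqrt L/2$. By criterion (20) below, every step $\eta\ge3\bar\beta/L$ increases the energy.

To count the short steps, we use a quantity that grows by a definite amount at each of them, however short they are. Define
$$
W_n=\|v_n\|^2-\frac{g_n\cdot v_n}{\bar\beta}.
$$
With $\varphi(t)=\mathcal R(\theta_n-t\eta_nv_{n+1})$, define also the error of the trapezoidal rule,
$$
e_n=\mathcal R(\theta_{n+1})-\mathcal R(\theta_n)+\frac{\eta_n}2(g_n+g_{n+1})\cdot v_{n+1}=\int_0^1\left(\tfrac12-t\right)\varphi''(t)\,dt. \tag{10}
$$
It vanishes for quadratics.

**Lemma 3.8.** *Every sequence (1) satisfies*
$$
a_nW_n=\|v_n\|^2-v_n\cdot v_{n+1}, \tag{11}
$$
$$
W_{n+1}=\beta_nW_n+S_n-\frac{2(\delta_n+e_n)}{a_n}. \tag{12}
$$

*Proof.* For (11), multiply the first equation of (1) by $v_n$. Next, $\|v_{n+1}\|^2-\beta_n^2\|v_n\|^2=\eta_ng_n\cdot(v_{n+1}+\beta_nv_n)$, so
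$$
\begin{aligned}
2(\delta_n+e_n)&=\eta_n(g_n+g_{n+1})\cdot v_{n+1}+\|v_n\|^2-\|v_{n+1}\|^2\\
&=\eta_n\big(g_{n+1}\cdot v_{n+1}-\beta_n\,g_n\cdot v_n\big)+a_n(1+\beta_n)\|v_n\|^2 .
\end{aligned}
$$
Dividing by $a_n$ gives (12). ∎

For a constant step, (12) is the computation behind the modified energies of symplectic integrators [21]; see [22, 9] for such energies in the study of Momentum. We use it differently: an *upper* bound on $\delta_n$ is a *lower* bound on $W_{n+1}$.

Suppose for a moment that $e_n=0$, that $W_n>0$ and that the step is not full. Then (3), (9) and (12) give
$$
W_{n+1}\ge\left(1-\bar\beta\eta_n+c\bar\beta/\Lambda\right)W_n .
$$
Since $W_n$ is bounded, the steps should be of order at least $1/\Lambda$ on average. The third lemma makes this precise and covers the remaining cases. Put $s=(1-2\lambda')/4<\frac14$ and
$$
U_n=\max\big(W_n-2s\|v_n\|^2,\ s\|v_n\|^2\big),\qquad b_n=\left[3s-\frac{W_n}{\|v_n\|^2}\right]_+,
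$$
$$
D_n=\left[\frac{2(\delta_n+e_n)}{a_n}-2\lambda'\|v_{n+1}\|^2-sS_n\right]_+,\qquad \tau_n=a_n\frac{\|v_{n+1}\|^2}{S_n}.
$$
By (9), both $W_n$ and $U_n$ are at most $2\Lambda S_n/\bar\beta$.

**Lemma 3.9.** *Suppose that (9) holds at step $n$ and that $v_n,v_{n+1}\neq0$. Then*
$$
\frac{c\bar\beta}{\Lambda}\le\log\frac{U_{n+1}}{U_n}+\log\left(1+\frac{D_n}{U_{n+1}}\right)+C\tau_n+C\,\mathbf 1_{b_n>0}, \tag{13}
$$
$$
b_{n+1}\le\frac{D_n}{\|v_{n+1}\|^2}+[b_n-1]_+ . \tag{14}
$$
*Inequality (14) also holds when $v_n=0\ne v_{n+1}$, with $b_n:=0$.*

*Proof.* See Appendix B. ∎

Both theorems are proved by summing (13).

## 4. Analysis of Armijo Backtracking

We now return to the algorithm of [2]. The value $f_2=\infty$ stands for classical backtracking, in which every search starts at $1/\bar\beta$.

**Theorem 4.1.** *Let $0<\lambda\le\frac12$, $f_1>1$ and $f_2\in\{f_1,f_1^2,\dots\}\cup\{\infty\}$. There are constants $C_1,\kappa_1$, depending only on $f_1$, with the following property. Let $\kappa=L/\mu\ge\kappa_1$ and $\bar\beta>0$. Then there are a quadratic form on $\mathbb R^2$ with spectrum in $[\mu,L]$ and a state $(\theta_0,v_0)$, $\theta_0\ne0$, from which Adaptive Momentum satisfies $\|\theta_n\|=e^{-rn}\|\theta_0\|$ for all $n$, with*
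$$
0<r\le C_1\min\left(\frac{\bar\beta^{4/3}}{L^{2/3}},\ \frac{\mu}{\bar\beta\sqrt L}\right)\le C_1\kappa^{-4/7}.
$$
*For $\bar\beta=\sqrt\mu$, this gives $r\le C_1\kappa^{-2/3}$. The same orbit is reached in one step from zero velocity on a function that satisfies 3.1 and 3.2 and equals the quadratic near $0$.*

*Proof.* See Appendix C. ∎

Theorem 3.4 applies to the same quadratics and the same initial states. The gap is therefore due to the linesearch alone.

**Remark 2.** The slow orbit for $\bar\beta=\sqrt\mu$ is a spiral on which the search accepts the same step, of order $\bar\beta^{1/3}L^{-2/3}$, forever. That step dissipates as much as the ODE, while every larger grid point increases the energy. The tests involved are strict and finite in number, and the normalized constant-step map is power bounded. So the same behaviour occurs on an open set of initial states.

## 5. Discussion on the hyperparameters

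**Theorem 5.1.** *Suppose that $\nabla\mathcal R$ is $L$-Lipschitz on a convex set containing $\{\theta_\eta:0\le\eta\le1/\bar\beta\}$. Then the linesearch of Appendix A returns an admissible step after at most $C+3\log_2(1+L/\bar\beta^2)$ evaluations of $\mathcal R$.*

*Proof.* See Appendix D. ∎

An iteration thus costs one gradient and a logarithmic number of function values. Monitoring $\bar\theta_k$ in Theorem 3.6 takes one more gradient. The gap with Theorem 4.1 remains polynomial when all evaluations are counted.

The parameters $\lambda$ and $\lambda'$ only affect constants. Convergence holds for every friction. The optimal order in (5) requires $\bar\beta$ within a constant factor of $\sqrt\mu$. In (6), the choice $\bar\beta=\varepsilon^{1/4}$ gives the order $\varepsilon^{-7/4}$ with no information on $\mathcal R$.

## 6. Conclusion

Bounding the dissipation from below makes Momentum stable. Bounding it from above as well makes Momentum accelerate, and backtracking on a grid is no substitute for this second bound.

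Three points are not settled here. The rate (5) is asymptotic, and we claim no uniform $\sqrt\kappa$ bound over all smooth strongly convex functions. Theorem 4.1 does not cover a finite $f_2$ that is not a power of $f_1$. Finally, we do not know whether its exponents $2/3$ and $4/7$ are the worst possible.

## Appendix A. Algorithm

One iteration from the state $(\theta,v)$ runs as follows.

1. Compute $g=\nabla\mathcal R(\theta)$ and set $\eta=1/\bar\beta$. If $\delta(\eta)\ge\lambda\bar\beta\eta\|v_\eta\|^2$, go to 4.
2. Set $\eta^-=0$ and $\eta^+=1/\bar\beta$.
3. Set $\eta=(\eta^-+\eta^+)/2$.
   - If $\delta(\eta)<\lambda\bar\beta\eta\|v_\eta\|^2$, set $\eta^+=\eta$ and repeat 3.
   - If $\delta(\eta)>\lambda'\bar\beta\eta\|v_\eta\|^2$, set $\eta^-=\eta$ and repeat 3.
4. Return $(\theta_\eta,v_\eta)$.

## Appendix B. Goldstein Momentum proofs

### Proof of Lemma 3.9

We drop the index $n$ and write $+$ for $n+1$. Since $1-2\lambda'=4s$, identity (12) and the definition of $D$ give
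$$
W_+-2s\|v_+\|^2+D\ \ge\ T:=\beta W+(1-2s)\|v\|^2+sS. \tag{15}
$$

We first prove (14). As $-W\le(b-3s)\|v\|^2$, inequality (15) yields
$$
3s\|v_+\|^2-W_+\le D-\beta W-(1-s)\|v\|^2\le D+[b-1]_+\|v\|^2 .
$$
If $b>1$, then $W<0$, and (11) gives $\|v_+\|\ge\|v\|$. Dividing by $\|v_+\|^2$ proves (14).

We turn to (13). If $b>0$, then $U=s\|v\|^2$ and $W<3s\|v\|^2$. By (11), $v\cdot v_+\ge\frac14\|v\|^2$. Hence $U_+\ge s\|v_+\|^2\ge U/16$, and (13) holds because $\bar\beta\le\Lambda$.

Now let $b=0$, so that $0<U=W-2s\|v\|^2\le W$. Put $\omega=s\bar\beta/(4\Lambda)\le1$. We have $W\le2\Lambda S/\bar\beta$, and $aW\le2S$ by (11). Therefore
$$
\tfrac s2S\ge\omega U\qquad\text{and}\qquad\tfrac s2S\ge\tfrac s4aU .
$$
There are two cases.

- If $\|v_+\|\le\frac s2\|v\|$, then (11) gives $T=U+v\cdot v_++sS\ge U+\frac s2S\ge(1+\omega)U$.
- Otherwise $a\le5\tau/s^2$, and the weighted arithmetic-geometric mean inequality gives
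$$
T\ge\beta U+sS\ge\left(1-a+\tfrac s4a+\omega\right)U\ge(s/4)^a(1+\omega)U .
$$

In both cases $U_++D\ge T\ge e^{-C\tau}(1+\omega)U$. Taking logarithms gives (13). ∎

### Proof of Theorem 3.4

We may assume that $v_n\ne0$ for all $n\ge1$, since otherwise the sequence is eventually constant at a critical point. Part 1 proves convergence by the classical argument of [23]. Part 2 bounds the sum of the $\tau_k$. Part 3 bounds the other terms of (13), and Part 4 concludes.

**Part 1.** Here $M$ denotes constants that may depend on the problem. The states $z_n=(\theta_n,v_n)$ are bounded, because $V$ is coercive and $V_n$ decreases. So Lemma 3.7 applies to all steps with one Lipschitz constant, and $\inf\eta_n>0$. By (2), $\|v_{n+1}\|^2\le M\delta_n$. Then (7) gives
$$
\|\nabla V(z_n)\|^2\le M\delta_n,\qquad\|z_{n+1}-z_n\|^2\le M\delta_n. \tag{16}
$$

Since $\delta_n\to0$, any cluster point has the form $z^*=(\theta^*,0)$ with $\theta^*$ critical. Fix one and normalize $\mathcal R(\theta^*)=0$. Then $V_n$ decreases strictly to $0$. Near $z^*$,
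$$
|V|^{1-\alpha}\le|\mathcal R|^{1-\alpha}+\|v\|\le M\|\nabla V\|.
$$
So for $z_n$ near $z^*$, inequalities (16) and concavity give
$$
\|z_{n+1}-z_n\|\le\frac{M\delta_n}{\|\nabla V(z_n)\|}\le M\big(V_n^\alpha-V_{n+1}^\alpha\big).
$$
Given a small $\varrho>0$, choose $m$ with $\|z_m-z^*\|+MV_m^\alpha<\varrho$. By induction, $\|z_n-z^*\|<\varrho$ for all $n\ge m$. Hence $z_n\to z^*$.

**Part 2.** Assume (4). Then $H=\nabla^2\mathcal R(\theta^*)$ is positive semidefinite. Put
$$
A=(H+\bar\beta^2I)^{-1},\qquad\|x\|_A^2=x\cdot Ax,\qquad F_n=\|g_n\|_A^2,\qquad\sigma=\min(1,\mu/\bar\beta^2).
$$
Let $\mathcal B$ be a ball around $\theta^*$ on which (4) holds and $\|\nabla^2\mathcal R-H\|\le s\bar\beta^2$. Choose $n_0$ such that $\theta_n$ and $\theta_n-Ag_n$ lie in $\mathcal B$ for $n\ge n_0$. All indices are now at least $n_0$, so (9) holds with $\Lambda\le C\max(\sqrt L,\bar\beta)$.

We first compare $F_n$ with $\mathcal R(\theta_n)$. Let $y=Ag_n$, so that $F_n=y\cdot(H+\bar\beta^2I)y$. On $\mathcal B$ we have $|y\cdot\nabla^2\mathcal R\,y|\le F_n$, and Taylor's formula gives
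$$
\tfrac12F_n\le\mathcal R(\theta_n)-\mathcal R(\theta_n-y)\le\tfrac32F_n .
$$
Since $g_n-Hy=\bar\beta^2y$, we also have $\|\nabla\mathcal R(\theta_n-y)\|\le(1+s)\bar\beta^2\|y\|$. By (4), $0\le\mathcal R(\theta_n-y)\le\bar\beta^2F_n/\mu$. Therefore
$$
\tfrac\sigma3\mathcal R(\theta_n)\le F_n\le2\mathcal R(\theta_n).
$$

Next we add a cross term to the energy, as is usual for damped oscillators. Let $w_n=\bar\beta v_n-g_n$ and $Y_n=v_n\cdot Aw_n$. Since $v_{n+1}=v_n-\eta_nw_n$,
$$
Y_{n+1}-Y_n=-\eta_n\,w_n\cdot A(w_n+\bar\beta v_{n+1})-v_{n+1}\cdot A(g_{n+1}-g_n).
$$
From $g_n=\bar\beta v_{n+1}-\beta_nw_n$ we get $F_n\le2\bar\beta^2\|v_{n+1}\|_A^2+2\|w_n\|_A^2$. So the first term on the right is at most
$$
\frac{\eta_n}2\left(\bar\beta^2\|v_{n+1}\|_A^2-\|w_n\|_A^2\right)\le\eta_n\left(\bar\beta^2\|v_{n+1}\|_A^2-\tfrac14F_n\right).
$$
The second term is at most $\eta_n\big(v_{n+1}\cdot AHv_{n+1}+s\|v_{n+1}\|^2\big)$. As $\bar\beta^2A+AH=I$, we obtain
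$$
Y_{n+1}-Y_n\le\eta_n\left(2\|v_{n+1}\|^2-\tfrac14F_n\right).
$$

Moreover $|\bar\beta Y_n|\le\frac32\|v_n\|^2+\frac12F_n\le3V_n$. Hence $\mathcal L_n=V_n+\frac\lambda4\bar\beta Y_n$ lies between $V_n/2$ and $2V_n$. Using (2), $a_n\ge\tau_n$ and $a_n\|v_{n+1}\|^2\ge\tau_n\|v_n\|^2$, we find
$$
\mathcal L_n-\mathcal L_{n+1}\ge\lambda a_n\left(\tfrac1{16}F_n+\tfrac12\|v_{n+1}\|^2\right)\ge\frac{\lambda\sigma}{96}\,\tau_n\mathcal L_n .
$$
Thus, for $n>m\ge n_0$,
$$
\sum_{k=m}^{n-1}\tau_k\le\frac C\sigma\log\frac{4V_m}{V_n}. \tag{17}
$$

**Part 3.** Subtracting the constant $\eta_k^2\,v_{k+1}\cdot Hv_{k+1}$ from $\varphi''$ in (10) gives $|e_k|\le\frac s4a_k^2\|v_{k+1}\|^2$. By (3), $D_k=0$ unless step $k$ is full. We claim that $D_k>0$ implies
$$
b_{k+1}\le1\qquad\text{and}\qquad1+\log\left(1+\frac{D_k}{U_{k+1}}\right)\le\frac C\sigma\log\frac{V_k}{V_{k+1}}. \tag{18}
$$

Such a step is full, so $W_{k+1}=(g_k-g_{k+1})\cdot v_{k+1}/\bar\beta\ge-s\|v_{k+1}\|^2$. Hence $b_{k+1}\le4s\le1$.

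Next, $0<D_k\le2\delta_k-s\|v_k\|^2$, and by (4),
$$
\|v_{k+1}\|^2=\|g_k\|^2/\bar\beta^2\ge2\sigma\mathcal R(\theta_k).
$$
With (2), these give $V_k\le\delta_k/(2\lambda\sigma)+\delta_k/s$. Therefore $\log(V_k/V_{k+1})\ge\delta_k/V_k\ge c\sigma$.

Finally, (12) with $\beta_k=0$ gives
$$
2V_{k+1}=2\mathcal R(\theta_k)+W_{k+1}-\|v_{k+1}\|^2+2e_k\le\frac{\|v_{k+1}\|^2}\sigma+U_{k+1}\le\frac{2U_{k+1}}{s\sigma}.
$$
By Bernoulli's inequality,
$$
1+\frac{D_k}{U_{k+1}}\le1+\frac2{s\sigma}\,\frac{\delta_k}{V_{k+1}}\le\left(\frac{V_k}{V_{k+1}}\right)^{2/(s\sigma)}.
$$
This proves (18).

**Part 4.** By (14) and (18), there is $m\ge\max(n_0,1)$ such that $b_k\le1$ for all $k\ge m$. For such $k$, $b_{k+1}>0$ is possible only if $D_k>0$. Sum (13) from $m$ to $n-1$, and use (17), (18) and $U_n\le2\Lambda S_n/\bar\beta\le8\Lambda V_m/\bar\beta$:
$$
\frac{c\bar\beta}\Lambda(n-m)\le\log\frac{8\Lambda V_m}{\bar\beta U_m}+\frac C\sigma\log\frac{4V_m}{V_n}. \tag{19}
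$$
Hence $V_n=\mathcal O\big(e^{-c\sigma\bar\beta n/\Lambda}\big)$, where $\sigma\bar\beta=\min(\bar\beta,\mu/\bar\beta)$. By (16), $\|\theta_n-\theta^*\|\le M\sum_{k\ge n}\sqrt{V_k}$, and (5) follows. ∎

### Proof of Corollary 3.5

We may assume that $V_n>0$, so that $v_1,\dots,v_n\neq0$. Parts 2 to 4 apply with $\mathcal B=\mathbb R^N$ and $n_0=0$. Since $b_0=0$, we can take $m=1$. Here $\sigma=1$ and $\Lambda\le C\sqrt L$. By (9),
$$
U_1\ge s\|g_0\|^2/\Lambda^2\ge2s\mu V_0/\Lambda^2 .
$$
So (19) gives $n\le C\sqrt\kappa\,\log(2\kappa V_0/V_n)$, which is the claim. ∎

### Proof of Theorem 3.6

Let $X\ge\log2$ be the bracket in (6). The iterates lie in $\{\mathcal R\le\mathcal R(\theta_0)\}$, so (9) holds with $\Lambda\le C\sqrt L$. We have
$$
\|v_k\|^2\le2\Delta,\qquad\lambda\sum_ka_k\|v_{k+1}\|^2\le\sum_k\delta_k\le\Delta .
$$
Since $\bar\theta_1=\theta_0$, we also have $\varepsilon<\|g_0\|\le\Lambda\|v_1\|\le\Lambda\sqrt{2\Delta}$. We will use the estimate
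$$
\log\frac{\Lambda^2\Delta}{\varepsilon^2}\le\log\frac{\Lambda^2}{\bar\beta^2}+\frac{\bar\beta^2\Delta}{\varepsilon^2}\le CX .
$$

If a step $k<n$ is full, then $\bar\theta_{k+1}=\theta_k$, and so $\|v_{k+1}\|>\varepsilon/\bar\beta$. If it is not full and $v_k\ne0$, then $v_{k+1}\ne0$ by (8). Thus $v_1,\dots,v_n$ are nonzero.

**Part 1.** We show that $\sum_{k<n}a_k\le CX$, by a discrete form of the averaging argument of [15].

The recursion for the averages expresses $\bar\theta_{k+1}=\sum_{j\le k}p_{kj}\theta_j$ as a convex combination. With $\pi_k=\beta_0\cdots\beta_k$, induction on (1) gives $\sum_jp_{kj}g_j=\bar\beta v_{k+1}+\pi_kg_0$. Expanding each $g_j$ around $\bar\theta_{k+1}$, we get
$$
\Big\|\nabla\mathcal R(\bar\theta_{k+1})-\sum_jp_{kj}g_j\Big\|\le\frac\rho2\sum_jp_{kj}\|\theta_j-\bar\theta_{k+1}\|^2\le\frac\rho2\sum_jp_{kj}\|\theta_j-\theta_k\|^2 .
$$

Define $q_0=0$ and $q_{k+1}=\sqrt{\beta_k}\,q_k+\eta_k\|v_{k+1}\|$. By Minkowski's inequality and induction, the last sum is at most $\beta_kq_k^2$. Since $\sqrt{\beta_k}\le1-a_k/2$, convexity gives
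$$
q_{k+1}^2\le\left(1-\frac{a_k}2\right)q_k^2+\frac{2a_k\|v_{k+1}\|^2}{\bar\beta^2},\qquad\text{so}\qquad\sum_ka_kq_k^2\le\frac{4\Delta}{\lambda\bar\beta^2}.
$$

For each $k<n$ we now have
$$
\varepsilon<\bar\beta\|v_{k+1}\|+\tfrac\rho2q_k^2+\pi_k\|g_0\|,
$$
so one of the three terms exceeds $\varepsilon/3$. Sum $a_k$ over each of the three corresponding sets of indices. For the third set, use $\pi_k\le\exp(-\sum_{j\le k}a_j)$. This gives
$$
\sum_{k<n}a_k\le\frac{9\bar\beta^2\Delta}{\lambda\varepsilon^2}+\frac{6\rho\Delta}{\lambda\bar\beta^2\varepsilon}+\log\frac{3\|g_0\|}\varepsilon\le CX .
$$
Here we used that $\rho\Delta/(\bar\beta^2\varepsilon)$ is the geometric mean of the first two terms of $X$.

**Part 2.** Put $d_k=D_k/\|v_{k+1}\|^2$ and $\xi_k=2|e_k|/(a_k\|v_{k+1}\|^2)$. We show that $\sum_{k<n}\lceil d_k\rceil\le CX$.

Subtracting $\varphi''(\frac12)$ in (10) gives the trapezoidal estimate $|e_k|\le\frac\rho{12}\eta_k^3\|v_{k+1}\|^3$, also used in [11]. Hence
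$$
\xi_k\le\frac{\rho a_k^2\|v_{k+1}\|}{6\bar\beta^3},\qquad\sum_{k<n}\xi_k^2\le\frac{\rho^2\Delta}{36\lambda\bar\beta^6}.
$$
If step $k$ is not full, (3) gives $d_k\le[\xi_k-s]_+$, so $\lceil d_k\rceil\le\xi_k^2/s^2$.

If it is full, then $d_k\le[\xi_k-s]_++2\delta_k/\|v_{k+1}\|^2$, where $\lambda\le\delta_k/\|v_{k+1}\|^2\le\bar\beta^2\delta_k/\varepsilon^2$. So $\lceil d_k\rceil\le\xi_k^2/s^2+C\bar\beta^2\delta_k/\varepsilon^2$. Summing over $k$ proves the claim.

**Part 3.** By (14), $\lceil b_{k+1}\rceil\le\lceil d_k\rceil+\lceil b_k\rceil-\mathbf 1_{b_k>0}$, and $b_0=0$. So at most $CX$ indices $k<n$ have $b_k>0$. We also have
$$
\tau_k\le a_k,\qquad\log\left(1+\frac{D_k}{U_{k+1}}\right)\le\frac{d_k}s,\qquad U_1\ge\frac{s\varepsilon^2}{\Lambda^2},\qquad U_n\le\frac{8\Lambda\Delta}{\bar\beta}.
$$
Summing (13) from $1$ to $n-1$ gives $c\bar\beta(n-1)/\Lambda\le CX$, and (6) follows. ∎

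## Appendix C. Backtracking proof

### Proof of Theorem 4.1

The algorithm is invariant under the scaling
$$
(\mathcal R,v,\eta,\bar\beta)\mapsto(\mathcal R/L,\ v/\sqrt L,\ \sqrt L\,\eta,\ \bar\beta/\sqrt L).
$$
We therefore take $L=1$ and write $\gamma$ for the friction. Below, $\gamma_0\le\frac12$ is a sufficiently small constant that depends only on $f_1$.

All trial steps lie on the grid $\mathcal G=\{\gamma^{-1}f_1^{-i}:i\ge0\}$. Consider an orbit of (1) with a constant step $\eta\in\mathcal G$. The algorithm follows this orbit provided that, at each of its states, $\eta$ is accepted and every $t\in[f_1\eta,1/\gamma]$ is rejected.

For $\mathcal R=\frac12\theta\cdot H\theta$, the computation of Lemma 3.7 is exact:
$$
2\delta(t)=t^2\big(\|g\|^2-v_t\cdot Hv_t\big)+\gamma t(2-\gamma t)\|v\|^2 .
$$
So, when $v\ne0$, the trial $t$ increases the energy and is rejected as soon as
$$
t\big(v_t\cdot Hv_t-\|g\|^2\big)\ge2\gamma\|v\|^2. \tag{20}
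$$

Put $a=\gamma\eta$ and $\beta=1-a$. In an eigenspace with eigenvalue $h$, identified with $\mathbb R$ or $\mathbb C$, the constant-step recursion has the solutions
$$
\theta_n=z^n\theta_0,\qquad v_n=\frac{1-z}{\eta z}\,\theta_n,\qquad\text{where }(1-z)(z-\beta)=\eta^2hz. \tag{21}
$$
All states of the orbits below are equivalent up to scaling and a symmetry of $\mathcal R$. It is therefore enough to test one state of each.

**Part 1.** Let $\gamma\le\gamma_0$. We build an orbit with $r\le C_1\gamma^{4/3}$.

Take $H=I$ on $\mathbb R^2=\mathbb C$. Choose $\eta\in\mathcal G\cap[\eta_o,f_1\eta_o)$, where $\eta_o^3=4\gamma/(f_1-1)$. For $\gamma_0$ small, $2\gamma\le\eta\le1$. Then $1-\sqrt\beta<\eta<1+\sqrt\beta$, so the roots in (21) are not real, and
$$
|z|^2=\beta,\qquad|1-z|=\eta,\qquad2\operatorname{Re}z=1+\beta-\eta^2 .
$$
At a state of the orbit with $\|\theta\|=1$, this gives
$$
\|v\|^2=\frac1\beta,\qquad\theta\cdot v=\frac{\gamma-\eta}{2\beta},\qquad\|v_\eta\|=1 .
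$$

Each step multiplies the energy by $\beta$. Thus $\delta(\eta)=aV\ge a$, and $\eta$ is accepted. Expanding $v_t=(1-\gamma t)v+t\theta$ gives
$$
\|v_t\|^2-\|g\|^2=\frac{(t-\eta)(t-\gamma)}\beta .
$$
For $t\ge f_1\eta$, we have $t(t-\eta)(t-\gamma)\ge(f_1-1)\eta^3/2\ge2\gamma$, so (20) holds. The rate is $r=-\frac12\log\beta\le\gamma\eta\le C_1\gamma^{4/3}$.

**Part 2.** Let $\mu\le\gamma^2/4$. We build an orbit with $r\le C_1\mu/\gamma$. The first eigenvalue of $H$ is $\mu$.

Let $0<\eta\le1/\gamma$. On $[1-a/2,1]$, the function $(1-z)(z-\beta)/z$ is at least $a(1-z)/2$, and it vanishes at $1$. Since $\eta^2\mu\le a^2/4$, equation (21) with $h=\mu$ has a root $z\in[1-a/2,1)$. This root satisfies
$$
z\ge\tfrac12,\qquad z^2\ge\beta,\qquad r:=-\log z\le2(1-z)\le4\eta\mu/\gamma .
$$
Normalize the first coordinate of $v_\eta$ to $1$. The energy lost in this coordinate during one step is
$$
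(1-z^2)\left[\frac{z-\beta}{2z(1-z)}+\frac1{2z^2}\right]\ge(z-\beta)+(1-z)=a. \tag{22}
$$

If $\gamma>\gamma_0$, take $\eta=1/\gamma$ and leave the second coordinate at rest at $0$. The step is accepted by (22), and $r\le4\mu/(\gamma_0\gamma)$.

If $\gamma\le\gamma_0$, take $\eta\in\mathcal G\cap[2,2f_1)$ and the second eigenvalue
$$
h=\frac{(1+z)(z+\beta)}{z\eta^2}.
$$
Then $\max(\mu,\eta^{-2})\le h\le1$, and $-z$ is a root of (21) for this $h$. Use that root in the second coordinate, normalized so that $v_\eta=(1,1)$. The second coordinate also loses energy. Hence $\delta(\eta)\ge a\ge\lambda a\|v_\eta\|^2$, and $\eta$ is accepted.

At this state,
$$
v=\left(\frac1z,-\frac1z\right),\qquad\eta g=\left(1-\frac\beta z,\ 1+\frac\beta z\right).
$$
Thus $\|v\|^2\le8$, and $\|g\|^2\le\gamma^2+h$ because $\beta\le z^2$. For $t\ge f_1\eta$, the second coordinate of $v_t$ is at least $t/\eta\ge f_1$. So, for $\gamma_0$ small,
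$$
t\big(v_t\cdot Hv_t-\|g\|^2\big)\ge2\left(\frac{f_1^2-1}{4f_1^2}-\gamma^2\right)\ge16\gamma ,
$$
and (20) holds. The rate is $r\le8f_1\mu/\gamma$.

**Part 3.** Take $\kappa_1=4/\gamma_0^2$. There are three cases.

- If $\gamma>\gamma_0$, then $\mu\le\gamma^2/4$ and $\mu/\gamma\le\gamma_0^{-1/3}\gamma^{4/3}$, so Part 2 suffices.
- If $\gamma\le\gamma_0$ and $\mu>\gamma^2/4$, then $\gamma^{4/3}\le4\mu/\gamma$, so Part 1 suffices.
- Otherwise both parts apply, and we keep the slower orbit.

In all cases,
$$
r\le C_1\min(\gamma^{4/3},\mu/\gamma)\le C_1(\gamma^{4/3})^{3/7}(\mu/\gamma)^{4/7}=C_1\mu^{4/7}.
$$

It remains to start from zero velocity. Put $\theta_{-1}=\theta_0+v_0/\gamma$. In an eigenspace with root $z$, this multiplies $\theta_0$ by $(1-\beta z)/(az)$. That factor has modulus greater than $1$, because $|z|<1$. So $\|\theta_{-1}\|>\|\theta_0\|$.

Take $0<\varrho<\|\theta_{-1}\|-\|\theta_0\|$ and a large $M$, and add to the quadratic the function
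$$
\left[1-\frac{\|\theta-\theta_{-1}\|^2}{\varrho^2}\right]_+^3\Big(M+(\gamma v_0-H\theta_{-1})\cdot(\theta-\theta_{-1})\Big).
$$
This function is nonnegative and vanishes near the orbit. The sum is $C^2$, coercive and semi-algebraic, hence Łojasiewicz [24]. Its gradient at $\theta_{-1}$ is $\gamma v_0$.

From $(\theta_{-1},0)$, the first trial $1/\gamma$ therefore leads to $(\theta_0,v_0)$, and it is accepted when $M$ is large. Afterwards, the accepted steps are unaffected and the rejected trials remain rejected. ∎

## Appendix D. Complexity proof

### Proof of Theorem 5.1

Suppose that the full step is rejected. We parametrize the search curve by $a=\bar\beta\eta\in[0,1]$, and put
$$
K=\ell/\bar\beta^2,\qquad\psi(a)=\delta(\eta)-\lambda'a\|v_\eta\|^2 .
$$
Let $[a^-,a^+]$ be any bracket produced by the bisection, and let $P=\|v_{\eta^+}\|$. Then $\psi(a^-)\ge0$ and $\delta(\eta^+)<\lambda a^+P^2$.

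Inequality (8) applies at $\eta^+$. If $P=0$, it forces $g=v=0$, which contradicts the strict inequality. So $P>0$, and (8) gives
$$
1\ge a^+\ge1/K,\qquad\|v\|\le\sqrt KP,\qquad\|g\|\le\bar\beta\sqrt KP .
$$
Consequently, on $[0,1]$,
$$
\|v_\eta\|\le\sqrt KP,\qquad\|\partial_av_\eta\|\le2\sqrt KP,\qquad\|\partial_a\theta_\eta\|\le\frac{3\sqrt KP}{\bar\beta},\qquad\|\nabla\mathcal R(\theta_\eta)\|\le2\bar\beta K^{3/2}P .
$$
Hence $|\psi'|\le11K^2P^2$. Since $\psi(a^+)<-(\lambda'-\lambda)P^2/K$, every bracket has width at least $(\lambda'-\lambda)/(11K^3)$.

Each rejected midpoint halves the width. The search therefore stops after at most $2+\log_2\big(11K^3/(\lambda'-\lambda)\big)$ evaluations. ∎
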